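# Componentwise Backward Stable Solution of Linear Least Squares Problems in Working Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed and componentwise condition numbers of least squares describe the effect of a single entrywise relative perturbation of the data. The usual working precision solvers have no backward error of this kind. We give a randomized algorithm that returns, for every real $m\times n$ matrix $A$ and every $b$, a vector $(A+\Delta A)^\dagger(b+\Delta b)$ with $|\Delta A|\le\varepsilon|A|$ and $|\Delta b|\le\varepsilon|b|$. It works in the standard model of rounded arithmetic, with unit roundoff $u$ and no overflow or underflow, and $\varepsilon=O((m+n)^{16}u)$ is assumed to be at most $1/2$. Its expected cost is polynomial in $m+n$ and $\log(1/u)$, whatever the rank, conditioning or scaling of the data. For matrices of full column rank, it attains the exact condition numbers of Cucker, Diao and Wei to first order, up to a polynomial in the dimensions.

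## 1. Introduction

### 1.1. General considerations

A condition number predicts the accuracy of an algorithm when the algorithm's backward error is of the kind that the condition number measures.

Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $x=A^\dagger b$ and $r=b-Ax$. Cucker, Diao and Wei [7] determined the sensitivity of $x$ to perturbations $|\Delta A|\le\varepsilon|A|$, $|\Delta b|\le\varepsilon|b|$. Their mixed and componentwise condition numbers are $m^{\mathsf{ls}}=\|v\|_\infty/\|x\|_\infty$ and $c^{\mathsf{ls}}=\max_k v_k/|x_k|$, where

$$v_k=\sum_{i,j}\bigl|A^\dagger_{ki}x_j-(A^{\mathrm T}A)^{-1}_{kj}r_i\bigr|\,|A_{ij}|+(|A^\dagger||b|)_k. \tag{1}$$

Formula (1) improves on Björck's bound [3] by retaining the cancellation between the two occurrences of $A$ in the augmented system

$$K(A)\begin{bmatrix}r\\x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad K(A):=\begin{bmatrix}I&A\\A^{\mathrm T}&0\end{bmatrix}. \tag{2}$$

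Rounding errors do not respect this cancellation. Iterative refinement of (2) perturbs the two occurrences differently, and its error can exceed $u\,m^{\mathsf{ls}}$ by an arbitrary factor (Example 6.1). This leaves the question of whether any efficient working precision algorithm delivers the accuracy described by (1). We show that one does.

### 1.2. Main definitions and results

We use the *standard model*. Each operation $+,-,\times,/,\sqrt{\ }$ returns its exact result times $1+\theta$, where $\theta$ is arbitrary subject to $|\theta|\le u$. Comparisons and changes of sign are exact, $u$ is known, and there is no overflow or underflow. Neither extra precision nor error-free transformations are available.

Throughout, $N=m+n$ and $\ell=\log_2(1/u)$. Absolute values and inequalities between arrays are entrywise. The constants in $O(\cdot)$ are absolute, and $C$ is a sufficiently large absolute constant.

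**Definition 1.1.** A vector $\hat x$ has *componentwise backward error at most $\varepsilon$* for $(A,b)$ if

$$\hat x=(A+\Delta A)^\dagger(b+\Delta b)\quad\text{for some}\quad|\Delta A|\le\varepsilon|A|,\quad|\Delta b|\le\varepsilon|b|.$$

Zero entries are thus preserved. If $A$ is rank deficient, its rank may change.

**Theorem 1.2.** *Suppose that $\varepsilon:=CN^{16}u\le1/2$. There is a randomized algorithm in the standard model which, for every $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, returns a vector with componentwise backward error at most $\varepsilon$. This holds for all rounding errors and all random choices. The expected number of operations is $O(N^5\ell+N^3\ell^2)$.*

For matrices of full numerical rank there is a cheaper, deterministic version.

**Theorem 1.3.** *Let $\mathsf{rank}(A)=n$, $b\ne0$ and $CN^7u\|A\|_F\|A^\dagger\|_F\le1$. There is a deterministic iteration, based on one Householder QR factorization of $A$, whose iterate $\hat x^{(t)}$ has componentwise backward error at most $CN^5u$ whenever*

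$$2^{-t}\|A^\dagger\|_F\|b\|_\infty\le u\min_j|\hat x_j^{(t)}|. \tag{3}$$

*The setup costs $O(mn^2)$ operations and step $t$ costs $O(mn\log N+Nt)$.*

Condition (3) may never be met if the solution has zero components. Theorem 1.2 has no such restriction.

Let $m_\dagger(A)$ and $c_\dagger(A)$ be the mixed and componentwise condition numbers of $A\mapsto A^\dagger$, as in [7].

**Corollary 1.4.** *Fix $A$ of rank $n$ and $b$ with $x=A^\dagger b\neq0$. As $u\to0$, the output in Theorem 1.2 satisfies*

$$\frac{\|\hat x-x\|_\infty}{\|x\|_\infty}\le\varepsilon\,m^{\mathsf{ls}}+o(\varepsilon),\qquad\max_k\frac{|\hat x_k-x_k|}{|x_k|}\le\varepsilon\,c^{\mathsf{ls}}+o(\varepsilon).$$

*Applied to the columns of $I_m$, the algorithm computes $A^\dagger$ with the corresponding errors at most $\varepsilon(m_\dagger(A)+1)+o(\varepsilon)$ and $\varepsilon(c_\dagger(A)+1)+o(\varepsilon)$. The componentwise bounds assume that the exact result has no zero entry.*

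The powers of $N$ are large, and we have not optimized them. We make no claim about practical performance.

Section 3 contains the main new tool, a refinement scheme whose backward error is symmetric. Section 4 applies it to least squares and removes all assumptions on conditioning. Section 5 treats underdetermined systems and arbitrary rank. Section 6 gives comparisons with earlier work.

## 2. Preliminaries

### 2.1. Norms and QR factorization

For a positive vector $w$ put $\|z\|_w=\max_j|z_j|/w_j$. We write $\mathsf{Dg}(w)$ for the diagonal matrix with diagonal $w$, and $\mathbf 1$ for a vector of ones.

We use the following facts [11, Chapters 8 and 19], for matrices with at most $N$ rows and columns.

- Householder QR of $M$ computes the exact triangular factor $R$ of $M+\Delta M$, where $\|\Delta M\|_F=O(N^2u)\|M\|_F$.
- If $Q$ is the corresponding exact orthogonal factor, then $Qv$ and $Q^{\mathrm T}v$ are computed with error $O(N^2u)\|v\|_2$.
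- Substitution with $R$ or $R^{\mathrm T}$ is exact for a perturbation $|\Delta R|\le O(Nu)|R|$.

### 2.2. Symmetric perturbations

For symmetric $K$, call $(H,h)$ an *$\varepsilon$-neighbour* of $(K,c)$ if $H$ is symmetric and nonsingular, $|H-K|\le\varepsilon|K|$, and $|h-c|\le\varepsilon|c|$. When $K=K(A)$ and $\varepsilon<1$, this gives

$$H=\begin{bmatrix}W&G\\G^{\mathrm T}&0\end{bmatrix},\qquad W\text{ positive diagonal},\quad\mathsf{rank}(G)=n. \tag{4}$$

**Lemma 2.1.** *Let $\varepsilon\le1/10$, let $(H,h)$ be an $\varepsilon$-neighbour of $(K(A),(b,0))$, and write $H^{-1}h=(y,x)$. If $|\hat x-x|\le\varepsilon|\hat x|$, then $\hat x$ has componentwise backward error $O(\varepsilon)$, with a perturbed matrix of rank $n$.*

*Proof.* Write $h=(h_1,0)$ and $x=D\hat x$, with $D$ diagonal and $|D-I|\le\varepsilon I$. By (4), $x$ is the least squares solution for $(W^{-1/2}G,W^{-1/2}h_1)$. Hence $\hat x$ is the solution for $(W^{-1/2}GD,W^{-1/2}h_1)$. □

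### 2.3. Polynomials at a random point

**Lemma 2.2.** *Let $V$ be a real vector-valued polynomial in $M$ variables, of total degree at most $d$ and of degree at most two in each variable. Let $\xi$ be uniform on $[-1,1]^M$, and let $\lambda>0$. With probability at least $1-8dM/\lambda$,*

$$\|V(\xi+\zeta)-V(\xi)\|_2\le\|V(\xi)\|_2\sum_{k=1}^d\frac{(M\lambda\|\zeta\|_\infty)^k}{k!}\quad\text{for all }\zeta\in\mathbb C^M.$$

*Proof.* Let $P(s)$ be a vector-valued polynomial of degree at most two. Put $p=\langle g,P\rangle$, with $g$ a standard Gaussian vector. If $\|P'(s)\|_2>\lambda\|P(s)\|_2$, the Gaussian variables $p'(s)\pm\lambda p(s)$ have positive covariance. So $|p'(s)|>\lambda|p(s)|$ with probability at least $1/2$.

For fixed $g$, the last inequality holds only within distance $2/\lambda$ of a complex zero of $p$, hence on a set of length at most $8/\lambda$. By Fubini's theorem, $\|P'(s)\|_2>\lambda\|P(s)\|_2$ has probability at most $8/\lambda$ for $s$ uniform on $[-1,1]$.

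Apply this in each variable to each derivative tensor $D^kV$, $0\le k<d$. With the stated probability,

$$\|D^{k+1}V(\xi)\|_F\le\sqrt M\lambda\|D^kV(\xi)\|_F\qquad(0\le k<d).$$

Taylor's formula finishes the proof. □

## 3. Refinement with a symmetric backward error

In this section $c\ne0$, and $K\in\mathbb R^{N\times N}$ is symmetric and nonsingular. We assume that there are signs $\sigma_i=\pm1$ with $K_{ij}=0$ whenever $i\ne j$ and $\sigma_i=\sigma_j$. The matrix $K(A)$ has this sign property.

Let $e=c-Kz$, and call $\sigma_iz_ie_i$ the *flux* at $i$. For every index set $S$,

$$\sum_{i\in S}\sigma_iz_ie_i=\Phi_S(K,c,z):=\sum_{i\in S}\sigma_iz_i\Bigl(c_i-K_{ii}z_i-\sum_{j\notin S}K_{ij}z_j\Bigr), \tag{5}$$

because the off-diagonal terms inside $S$ cancel in pairs.

Changing $K_{ij}=K_{ji}$ moves flux between $i$ and $j$. Within a strongly coupled set of indices, therefore, only the total flux has to be corrected, and the rest can be charged to the data. Formula (5) evaluates this total without touching the large entries inside the set.

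For a sufficiently large absolute constant $C_1$, put

$$\beta=C_1N^2u,\qquad\gamma=C_1N^2\beta,\qquad\tau=30N\gamma=O(N^5u).$$

We assume that positive vectors $w,\omega$ and a number $\kappa$ are given, satisfying the following.

- **(H1)** $|K|w\le\omega$.
- **(H2)** $\|K^{-1}e\|_w\le\kappa\|e\|_\omega$ for all $e$, and $140N\kappa\tau\le1$.
- **(H3)** A solver is available which, given $e$, returns $d$ with $\|Kd-e\|_\omega\le\|e\|_\omega/(100N)$.

### 3.1. The iteration

Start with $z^{(0)}=\hat z^{(0)}=0$ and $\|c\|_\omega\le\eta_0\le3\|c\|_\omega$. Let $\eta_{t+1}$ be the computed value of $0.45\eta_t$, so that $0.4\eta_t\le\eta_{t+1}\le\eta_t/2$.

Initially all indices are *unsettled*. When $j$ becomes *settled*, it receives a permanent number $a_j>0$ and a weight $g_j=a_j\omega_j$.

We keep a graph on the settled indices and an extra vertex $0$, with $g_0=\infty$. Each edge $E$ stands for one nonzero datum and has a weight $f(E)$:

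- An entry $K_{ij}=K_{ji}$, $i\neq j$, gives an edge between $i$ and $j$ of weight $|K_{ij}|a_ia_j$.
- The entries $c_i$ and $K_{ii}$ give edges between $i$ and $0$ of weights $|c_i|a_i$ and $|K_{ii}|a_i^2$.

We also keep a growing forest in this graph. Its components are called *clusters*, and each has a *root*. Initially the only cluster is $\{0\}$.

Step $t=0,1,\dots$ has four parts.

1. **Settle.** Each unsettled $j$ with $|z_j^{(t)}|\ge\eta_tw_j/(2\gamma)$ becomes settled, with $a_j=|z_j^{(t)}|$, and forms a new cluster.

2. **Merge.** Scan the edges in order of decreasing weight. Suppose that $E$ joins two clusters with roots $k,k'$, where $g_k\le g_{k'}$. If $f(E)>\eta_tg_k/\gamma$, add $E$ to the forest and make $k'$ the root of the union.

3. **Measure.** Call an unsettled index $i$ *dropped* if
$$\max\bigl(\{|c_i|\}\cup\{|K_{ij}|a_j:j\text{ settled}\}\bigr)>\eta_t\omega_i/\beta. \tag{6}$$
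If $i$ is unsettled and not dropped, compute $\hat e_i=(c-K\hat z^{(t)})_i$. If $k\ne0$ is the root of a cluster $S$, compute $\hat e_k=\sigma_k\Phi_S(K,c,\hat z^{(t)})/\hat z_k^{(t)}$ from the last expression in (5). Set all other components of $\hat e$ to zero.

4. **Correct.** Apply the solver to $\hat e$, obtaining $d^{(t)}$. For unsettled $j$, let $z_j^{(t+1)}=\hat z_j^{(t+1)}$ be the rounded sum $z_j^{(t)}+d_j^{(t)}$. If $j$ settled at step $s$, let $z_j^{(t+1)}$ denote the exact sum
$$z_j^{(s)}+d_j^{(s)}+\dots+d_j^{(t)}.$$
Store its terms, and compute $\hat z_j^{(t+1)}$ by adding them from right to left.

Weights are computed once and stored. The thresholds in part 2 are computed once per step, and are made monotone in $g_k$ by taking running maxima. Rounding in the weights and thresholds then affects the inequalities below only by factors $1+O(u)$. The constants leave room for these factors, and we omit them.

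### 3.2. Analysis

**Theorem 3.1.** *Assume (H1)–(H3). For every $t$ there is a $\tau$-neighbour $(H,h)$ of $(K,c)$ such that*

$$|\hat z^{(t)}-H^{-1}h|\le\tau|\hat z^{(t)}|+2\kappa\eta_tw.$$

*If $K$ has $p$ nonzero entries, step $t$ costs one call of the solver and $O(p\log N+Nt)$ further operations.*

Note that $\tau$ does not grow with $t$. The proof is by induction, and part of the induction hypothesis is

$$\|z^{(s+1)}-z^{(s)}\|_w\le\eta_s/(8\gamma)\qquad(s<t). \tag{7}$$

We first describe the forest.

**Lemma 3.2.** *Assume (7). After part 2 of step $t$ the following hold.*

(a) *A root $k$ has the largest weight in its cluster, and each edge leaving that cluster has $f(E)\le\eta_tg_k/\gamma$.*

(b) *Each edge on the forest path from $i$ to its root has $f(E)\ge\eta_tg_i/\gamma$.*

*Proof.* The first assertion of (a) follows from the choice of roots. An edge that still leaves the cluster was rejected in the scan, against a threshold no larger than that of $k$. This proves (a).

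We prove (b) together with the following statement.

(c) Each edge on the path from $i$ to its root is at least as heavy as each edge from $i$ to a vertex outside its cluster.

Decreasing $\eta_t$ preserves both statements. Suppose that $j$ settles at step $t$. It was unsettled at step $t-1$, so (7) gives $a_j\le\frac58\eta_{t-1}w_j/\gamma$. Since $|K_{ij}|w_j\le\omega_i$, a new edge at an old vertex $i$ has weight at most $\frac58\eta_{t-1}g_i/\gamma$. By (b) at step $t-1$, statement (c) survives. The new vertices have empty paths.

Now suppose that an edge $E^*$ is accepted. Let it join $p\in S$ to $q\in S'$, where the root $k$ of $S$ is the one discarded. Then $E^*$ is a heaviest edge leaving $S$. Indeed, a heavier one would have been scanned earlier, against a threshold no larger than that of $k$, and accepted.

Paths starting in $S'$ do not change. The new path of $i\in S$ lies in the union of its old path, the old paths of $p$ and $q$, and $E^*$. By (c) for $p$ and $q$, all edges in the last three pieces have weight at least $f(E^*)$. This weight exceeds $\eta_tg_k/\gamma\ge\eta_tg_i/\gamma$, and is at least the weight of every edge leaving $S$. So (b) and (c) are preserved. □

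*Proof of Theorem 3.1.* In this proof the constants in $O(\cdot)$ do not depend on $C_1$. We start with $(H,h)=(K,c)$ and modify this pair symmetrically at each step. It occurs only in the analysis. The induction hypothesis consists of (7) and

$$\|e\|_\omega\le\eta_t,\qquad e:=h-Hz^{(t)}. \tag{8}$$

It holds for $t=0$. Write $\eta=\eta_t$ and $z=z^{(t)}$. Summing (7) gives

$$\tfrac12a_j\le|z_j|\le\tfrac32a_j\quad(j\text{ settled}),\qquad|z_j|\le\frac{\eta w_j}{2\gamma}\quad(j\text{ unsettled}). \tag{9}$$

In the sum for a settled $j$, the correction made $k$ steps after settlement has modulus at most $2^{-k}a_j$. It passes through at most $k+2$ roundings. Therefore $|\hat z^{(t)}-z|\le O(u)|z|$.

*Dropped rows.* For each dropped $i$, change the datum attaining the maximum in (6) so as to make $e_i=0$. This datum is $h_i$, or $H_{ij}=H_{ji}$ with $j$ settled. Relative to the original datum, the change is at most $\eta\omega_i/|c_i|$ or $2\eta\omega_i/(|K_{ij}|a_j)$, respectively.

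Both bounds are at most $2\beta$, and they decrease geometrically with $t$. So all changes of this kind to one datum add up to at most $4\beta$.

By (9) and (H1), the symmetric changes alter a settled component $e_j$ by at most $\beta\eta\omega_j/\gamma$. We now have $\|e\|_\omega\le2\eta$.

*Settled rows.* Move the flux of each settled non-root $i$ along the forest path to its root. This is done by changing the data that the edges of the path stand for. Flux that reaches $0$ disappears, and unsettled rows are unaffected.

The flux of $i$ has modulus at most $3\eta g_i$. By (9), it causes a relative change of at most $12\eta g_i/f(E)$ on an edge $E$. Lemma 3.2(b) shows that this happens only at steps for which $\eta g_i/f(E)\le\gamma$. Since $g_i$ and $f(E)$ never change, the sum over all steps is at most $24\gamma$. The sum over all $i$ is at most $24N\gamma$.

At all times, therefore,

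$$|H-K|\le\tau|K|,\qquad|h-c|\le\tau|c|.$$

Let $e'$ be the residual after both modifications. It vanishes at dropped indices and at settled non-roots. By Lemma 3.2(a) and (9), $\|e'\|_\omega\le6N\eta$.

*The measured residual.* Let $i$ be unsettled and not dropped. Since (6) persists once it holds, row $i$ has never been modified. By (9) and the failure of (6),

$$|c_i|+(|K||z|)_i=O(N\eta\omega_i/\beta).$$

Hence $|\hat e_i-e_i'|=O(N^2u/\beta)\,\eta\omega_i$.

Let $k\ne0$ be the root of $S$. By (5), $\sigma_kz_ke'_k=\Phi_S(H,h,z)$. No datum in this expression belongs to a forest edge, so each has been changed by a relative amount of at most $4\beta$.

Each of the $O(N^2)$ terms of $\Phi_S$ has modulus $O(\eta g_k/\gamma)$. For a term belonging to an edge that leaves $S$, this is Lemma 3.2(a). For a term with $j$ unsettled, it follows from (9) and $|K_{ij}|w_ja_i\le g_i\le g_k$. Dividing by $|z_k|\ge a_k/2$ gives

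$$|\hat e_k-e_k'|=O\bigl(N^2(\beta+Nu)/\gamma\bigr)\,\eta\omega_k.$$

In both cases the coefficient is $O(1/C_1)$. For $C_1$ large enough,

$$\|\hat e-e'\|_\omega\le\eta/10,\qquad\|\hat e\|_\omega\le7N\eta.$$

*The correction.* By (H2) and (H3), $d=d^{(t)}$ satisfies

$$\|d\|_w\le14N\kappa\eta\le\eta/(10\tau).$$

Only unsettled components are rounded in the definition of $z^{(t+1)}$. So $z^{(t+1)}=z+d+d'$ with $\|d'\|_w\le u\eta/\gamma$, which proves (7) for $s=t$. Moreover,

$$h-Hz^{(t+1)}=(e'-\hat e)+(\hat e-Kd)-(H-K)d-Hd'.$$

The $\omega$-norm of the right side is at most $(0.1+0.07+0.1+2u/\gamma)\eta\le\eta_{t+1}$. This completes the induction.

Finally, $\|K^{-1}(H-K)v\|_w\le\kappa\tau\|v\|_w\le\frac12\|v\|_w$ for all $v$. So $H$ is nonsingular, and (8) gives $\|H^{-1}h-z^{(t)}\|_w\le2\kappa\eta_t$. Together with the bound on $\hat z^{(t)}-z^{(t)}$, this proves the inequality. The cost is that of sorting and scanning the edges, one pass through $K$, and the sums in part 4. □

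## 4. Linear least squares problems

### 4.1. Full numerical rank

*Proof of Theorem 1.3.* Factor $A$ and compute $\alpha=1/\|R^{-1}\|_F$ by substitution. Under the hypothesis, $\alpha$ is within a factor two of $1/\|A^\dagger\|_F$. Take $K=K(A)$, $c=(b,0)$ and

$$w=(\alpha\mathbf 1_m,\mathbf 1_n),\qquad\omega=4\sqrt N\|A\|_F(\mathbf 1_m,\alpha\mathbf 1_n).$$

Then (H1) holds, and $\mathsf{Dg}(\omega)^{-1}K\,\mathsf{Dg}(w)=K_\alpha/(4\sqrt N\|A\|_F)$, where

$$K_\alpha=\begin{bmatrix}\alpha I&A\\A^{\mathrm T}&0\end{bmatrix},\qquad K_\alpha^{-1}=\begin{bmatrix}\alpha^{-1}(I-AA^\dagger)&A^{\dagger\mathrm T}\\A^\dagger&-\alpha(A^{\mathrm T}A)^{-1}\end{bmatrix}.$$

Thus $\|K_\alpha^{-1}\|_2=O(\|A^\dagger\|_F)$, and (H2) holds with $\kappa=O(N\|A\|_F\|A^\dagger\|_F)$.

As in [2], we solve $K_\alpha(d_1,d_2)=(e_1,e_2)$ by

$$q=R^{-\mathrm T}e_2,\quad(p_1,p_2)=Q^{\mathrm T}e_1,\quad d_1=Q(q,p_2/\alpha),\quad d_2=R^{-1}(p_1-\alpha q).$$

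This costs $O(mn)$ operations. By Section 2.1, the computed $d$ satisfies

$$\|K_\alpha d-e\|_2=O(N^2u)(\|A\|_F\|d\|_2+\|e\|_2).$$

By the bound on $K_\alpha^{-1}$ and the hypothesis, this is $O(N^2u\|A\|_F\|A^\dagger\|_F)\|e\|_2$. So (H3) holds.

Apply Theorem 3.1, and let $\hat x^{(t)}$ consist of the last $n$ components of $\hat z^{(t)}$. We have

$$2\kappa\eta_t=O(\sqrt N)\,2^{-t}\|A^\dagger\|_F\|b\|_\infty,$$

which is at most $\tau\min_j|\hat x_j^{(t)}|$ under (3). Lemma 2.1 now applies with $\varepsilon=2\tau$. □

### 4.2. Arbitrary conditioning and scaling

A *column matching* of $A$ is a set of $n$ nonzero entries lying in distinct rows and distinct columns.

**Proposition 4.1.** *Let $A$ have a column matching, let $c\in\mathbb R^N$, and suppose that $CN^{16}u\le1/2$. A randomized algorithm returns $\hat z$ such that*

$$|\hat z-H^{-1}h|\le\varepsilon_0|\hat z|$$

*for some $\varepsilon_0$-neighbour $(H,h)$ of $(K(A),c)$, where $\varepsilon_0=O(N^{16}u)$. Its expected cost is $O(N^5\ell+N^3\ell^2)$.*

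If $c=0$ we return zero. A nonsingular $H$ exists because some maximal minor of $A$ is a nonzero polynomial in the nonzero entries. So let $c\ne0$, and put

$$\kappa=\frac1{140N\tau},\qquad\chi=\frac\kappa{2N^2},\qquad\delta=\frac{24N^2}\chi,\qquad\rho=10^3N^6\delta.$$

Then $\tau\le\delta$ and $\rho=O(N^{16}u)$. For $C$ large, $\rho\le1/10$.

We write $X\preceq Y$ for $X\le u^{-O(N)}Y$, and $X\asymp Y$ if also $Y\preceq X$. Since $N\le1/u$, this notation absorbs factors $(2N)^{O(N)}$.

The algorithm repeats a *trial* with four stages.

**Stage 1: perturb.** Multiply each entry of $A$ and $c$ by $1+\rho\xi_i$, with the $\xi_i$ independent and uniform on $[-1,1]$. We allow a further relative error $O(u)$ in each product, so $O(\log N)$ random bits per entry suffice. For the rest of the trial, $A$, $c$ and $K=K(A)$ denote the perturbed data.

**Stage 2: estimate magnitudes.** Find positive diagonal matrices $D_1,D_2$ and a permutation matrix $\Pi$ such that

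$$B=\Pi D_1|K|D_2\quad\text{satisfies}\quad B_{ij}\le2,\quad B_{ii}\ge\tfrac12.$$

This is done by the Hungarian method [13] in multiplicative form. It applies because the column matching supplies a nonzero term of $\det K$.

Here is why rounding is harmless. The method keeps a table with entries in $[0,1]$, a matching of unit entries, and the rows $\mathcal R$ and columns $\mathcal C$ reached by alternating paths of unit entries from unmatched rows. Let $s$ be the largest entry in $\mathcal R\times\mathcal C^c$. An update divides this block by $s$, multiplies the block $\mathcal R^c\times\mathcal C$ by $s$, and adjusts $D_1,D_2$. We set the image of that largest entry, and any entry exceeding one, equal to one. The matching and the search paths lie in the untouched blocks, so there are $O(N^2)$ updates, as in exact arithmetic. The final table is within a factor $(1+O(u))^{O(N^2)}\le2$ of $D_1|K|D_2$. The cost is $O(N^4)$.

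Now put

$$\bar c=\Pi D_1|c|,\qquad J=\{j:(B^N\bar c)_j>0\},$$

$$\nu=\min_{j\in J}\frac{(B^N\bar c)_j}{(B^N\mathbf 1)_j},\qquad w^0=D_2B^N(\bar c+\nu\mathbf 1).$$

There are no subtractions, so $J$ is found exactly and $w^0>0$ is found within a factor two.

**Stage 3: rescale.** Start with $w=w^0$. Let $\omega$ be the computed value of $2|K|w$, so that $|K|w\le\omega\le3|K|w$. Compute a Householder QR factorization of

$$\bar K=\mathsf{Dg}(\omega)^{-1}K\,\mathsf{Dg}(w).$$

Replace any zero diagonal entry of $R$ by $u$, and compute $Y\approx R^{-1}$ column by column. If all entries of $Y$ have modulus at most $\chi$, go to Stage 4. Otherwise let $j$ be the row of an entry of largest modulus, double $w_j$, and repeat.

**Stage 4: refine.** Run the iteration of Section 3, with the last QR factorization as solver, until

$$3\kappa\eta_tw_j\le\tau|\hat z_j^{(t)}|\quad\text{for all }j\in J. \tag{10}$$

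Return $\hat z^{(t)}$ with its components outside $J$ set to zero.

A trial is abandoned after $C_2N^2\ell$ doublings or $C_2N\ell$ refinement steps, where $C_2$ is a sufficiently large absolute constant. The next trial starts again from the original data.

**Lemma 4.2.** *Always, $|c|\preceq|K|w^0$, and $(H^{-1}h)_j=0$ for $j\notin J$ and every $\delta$-neighbour $(H,h)$ of $(K,c)$. With probability at least $1/2$, the following also hold, whatever the rounding errors.*

(a) *For every $|\Delta|\le\delta|K|$, symmetric or not, $K+\Delta$ is nonsingular and $|(K+\Delta)^{-1}||K|w^0\preceq w^0$.*

(b) *For every $\delta$-neighbour $(H,h)$ and every $j\in J$, $w_j^0\preceq|(H^{-1}h)_j|$.*

*Proof.* Let $B^*_{jk}$ be the largest product of entries of $B$ along a simple directed path from $j$ to $k$, with $B^*_{jj}=1$. Paths can be padded with loops, and cycles can be erased from walks. Hence

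$$B^s\asymp B^*\qquad(N\le s\le3N). \tag{11}$$

Apply Cramer's rule to the scaled matrix $\Pi D_1KD_2$, with right side $\Pi D_1c$. Each term of an adjugate entry contains a path between its two indices, and each such path can be completed by diagonal entries. So the largest modulus of a term is

- $\asymp1$ in the determinant,
- $\asymp B^*_{jk}$ in the $(j,k)$ entry of the adjugate,
- $\asymp(B^*\bar c)_j$ in the $j$th Cramer numerator.

For $j\notin J$ all terms of the numerator vanish, and this depends only on the zero pattern. Also $B^{N+1}\bar c\ge2^{-N-1}\bar c$. This proves the first sentence of the lemma.

Let $V(A)$ be the vector of $n\times n$ minors of $A$, and let $P_1,\dots,P_N$ be the Cramer numerators of $K(A)z=c$. Regard these as polynomials in $\xi$, formed without rounding. They have at most $N^2$ variables, total degree at most $N$, and degree at most two in each variable. With $\lambda=24N^4$, the conclusion of Lemma 2.2 holds for all $N+1$ of them with probability at least $1/2$. On that event we have two facts.

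First, changing the multipliers $1+\rho\xi_i$ by at most $5\delta$ changes each of these polynomials by at most a quarter of its norm. Indeed, $N^2\lambda\cdot5\delta/\rho<1/5$.

Second, expand one of the polynomials in the multipliers. The norm of each coefficient is then $\preceq$ the norm of the value at $\xi$. This is Cauchy's estimate on the unit torus, where $\|\zeta\|_\infty\le3/\rho$.

For (a), write

$$K+\Delta=\begin{bmatrix}W&G_1\\G_2^{\mathrm T}&0\end{bmatrix},$$

and let $V_0$ be the value of $V$ at $\xi$. The Cauchy–Binet formula and the first fact give

$$|\det(K+\Delta)|=\det W\,\bigl|\langle V(G_2),V(W^{-1}G_1)\rangle\bigr|\ge2^{-N}\tfrac7{16}\|V_0\|_2^2.$$

Up to sign, each nonzero term of $\det K$ is the product of the entries of two column matchings. By the second fact, its modulus is $\preceq\|V_0\|_2^2\preceq|\det(K+\Delta)|$.

Scaling multiplies all terms of a determinant by the same factor. So the inverse of $\Pi D_1(K+\Delta)D_2$ is $\preceq B^*$ in absolute value. By (11),

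$$|(K+\Delta)^{-1}||K|w^0\preceq D_2B^{2N+1}(\bar c+\nu\mathbf 1)\preceq w^0.$$

For (b), consider the expansion

$$P_j=\sum_\pi\operatorname{sgn}(\pi)\,c_{\pi(j)}\prod_{k\ne j}K_{\pi(k)k}.$$

The monomial of a nonzero term determines $\pi(j)$ and all the other undirected edges $\{k,\pi(k)\}$ with $\pi(k)\ne k$. It therefore determines the cycle type and the sign of $\pi$. So terms with the same monomial do not cancel. By the two facts, $|P_j|$ is $\asymp$ the largest modulus of its terms, even after the multipliers change by $5\delta$.

Given $(H,h)$ as in (4), put $T=\operatorname{diag}(W^{-1/2},I)$. Then $THT=K(W^{-1/2}G)$ and $H^{-1}h=T(THT)^{-1}Th$. The data $W^{-1/2}G$ and $Th$ lie in the range just considered. Cramer's rule gives

$$|(H^{-1}h)_j|\asymp(D_2B^N\bar c)_j,$$

and this is $\asymp w^0_j$ for $j\in J$, by the choice of $\nu$. □

**Lemma 4.3.** *If Stage 3 ends, then (H1)–(H3) hold. If Lemma 4.2(a) holds, then $w\preceq w^0$ throughout Stage 3, which therefore ends after $O(N^2\ell)$ doublings.*

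*Proof.* We have $\|\bar K\|_F\le\sqrt N$. By Section 2.1, corresponding columns $y$ of $Y$ and $q$ of $Q$ satisfy

$$\|\bar Ky-q\|_2=O(N^3u)\|y\|_\infty. \tag{12}$$

Note that $u\chi=1/(8400\,C_1^2N^8)$.

If the stage ends, (12) gives $\|\bar KY-Q\|_2\le1/2$. Hence $\|\bar K^{-1}\|_2\le2N\chi$ and $\|\bar K^{-1}\|_\infty\le\kappa$, which is (H2). The QR solver has relative residual $O(N^4u\chi)$ in the infinity norm, which gives (H3). Condition (H1) holds by construction.

Suppose instead that $w_j$ is doubled. The column $y$ responsible has $|y_j|=\|y\|_\infty>\chi$, so (12) gives $\|\bar Ky\|_\infty\le2\|y\|_\infty/\chi$. Undoing the scaling yields a vector $y^{(j)}$ such that

$$|y^{(j)}_j|=w_j/2,\qquad|Ky^{(j)}|\le(6/\chi)|K|w, \tag{13}$$

where $w$ is the vector after the doubling. Since $w$ only increases, (13) remains true until $w_j$ is doubled again.

At any moment, let $y=\sum_js_jy^{(j)}$. The sum is over the indices doubled so far, and the $s_j$ are independent and uniform on $[-1,1]$. Conditioning on all coefficients except $s_j$ shows that $|y_j|<w_j/(4N)$ has probability at most $1/(2N)$. So for some choice of coefficients, $w\le w^0+4N|y|$. For this choice,

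$$|Ky|\le(6N/\chi)|K|w\le(6N/\chi)|K|w^0+\delta|K||y|.$$

Splitting each component of $Ky$ accordingly, we obtain

$$(K+\Delta)y=p,\qquad|\Delta|\le\delta|K|,\qquad|p|\le(6N/\chi)|K|w^0.$$

By Lemma 4.2(a), $|y|\preceq w^0$, and hence $w\preceq w^0$. Each component of $w$ is thus doubled $O(N\ell)$ times. □

*Proof of Proposition 4.1.* Suppose that a trial returns $\hat z$. By Lemma 4.3, Theorem 3.1 applies. Together with (10) and the first sentence of Lemma 4.2, it gives $|\hat z-H^{-1}h|\le2\tau|\hat z|$ for a $\tau$-neighbour $(H,h)$ of the perturbed data. This pair is an $O(\rho)$-neighbour of the original data. No assumption on the random choices has been used.

On the event of Lemma 4.2, Stage 3 ends with $w\asymp w^0$, and so $\eta_0\preceq1$. By Lemma 4.2(b) and Theorem 3.1, for $j\in J$,

$$(1+\tau)|\hat z_j^{(t)}|\ge\bigl(u^{O(N)}-2\kappa\eta_t\bigr)w_j.$$

Thus (10) holds after $O(N\ell)$ steps. Each trial therefore succeeds with probability at least $1/2$.

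A trial uses $O(N^2\ell)$ factorizations, each of cost $O(N^3)$. It also uses $O(N\ell)$ refinement steps, each of cost $O(N^2\ell)$. □

## 5. Underdetermined systems and the Moore–Penrose inverse

### 5.1. Full row rank

The minimum norm solution of $A^{\mathrm T}y=b$ is the first block of $K(A)^{-1}(0,b)$. Here a diagonal scaling cannot absorb both $W$ and the error in the output, so we use a flow argument.

**Lemma 5.1.** *Let $\varepsilon\le1/10$, let $(H,h)$ be an $\varepsilon$-neighbour of $(K(A),(0,b))$, and write $H^{-1}h=(y,x)$. Suppose that $|\hat y-y|\le\varepsilon|\hat y|$. Then $\hat y$ is the minimum norm solution of a consistent system $\tilde A^{\mathrm T}\hat y=\tilde b$, where $|\tilde A-A|\le O(\varepsilon)|A|$ and $|\tilde b-b|\le O(\varepsilon)|b|$.*

*Proof.* Write $h=(0,b')$ and $y=D\hat y$, with $D$ diagonal and $|D-I|\le\varepsilon I$. In (4), replace $(W,G)$ by $(DWD,DG)$. Then $W_{ii}=1+O(\varepsilon)$ and

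$$W\hat y+Gx=0,\qquad G^{\mathrm T}\hat y=b'.$$

Form a network with a source, a vertex for each column $j$, and a vertex for each row $i$. Send the signed flow $-b'_jx_j$ from the source to $j$, and the signed flow $-\hat y_iG_{ij}x_j$ from $j$ to $i$. Flow is conserved at the column vertices, and row vertex $i$ absorbs $W_{ii}\hat y_i^2\ge0$.

Orient each edge along its flow. Decompose the flow into directed cycles and directed paths from the source to row vertices. Divide the flow on each path ending at $i$ by $W_{ii}$. The flow on each edge is thereby multiplied by a factor $1+O(\varepsilon)$. Multiply the corresponding entry of $G$ or $b'$ by this factor, taking the factor one on edges with no flow. Call the results $\tilde A$ and $\tilde b$.

The new flow balances give $(\hat y+\tilde Ax)_i=0$ when $\hat y_i\ne0$, and $(\tilde A^{\mathrm T}\hat y)_j=\tilde b_j$ when $x_j\neq0$. The other rows and columns are unchanged, so their equations hold too. Thus $\hat y$ solves the system and lies in the range of $\tilde A$, which characterizes the minimum norm solution. □

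### 5.2. Arbitrary rank

*Proof of Theorem 1.2.* Compute a maximum matching and a minimum vertex cover in the bipartite graph of the nonzero entries of $A$. This takes $O(N^3)$ operations. By Kőnig's theorem, after permuting rows and columns,

$$A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\b_2\end{bmatrix},$$

where $A_1^{\mathrm T}$ and $A_2$ have column matchings. The rows of $A_1$ and the columns of $A_2$ form the cover. Empty blocks are skipped, with $\hat x_1=0$ if $A_1$ has no rows.

Proposition 4.1 and Lemma 2.1 give $\hat x_2=\tilde A_2^\dagger\tilde b_2$, with $\tilde A_2$ of full column rank. Let $b'$ be the computed value of $b_1-A_{12}\hat x_2$. It is exact for entrywise relative perturbations $O(Nu)$ of $b_1$ and $A_{12}$.

Proposition 4.1 and Lemma 5.1, applied to $A_1^{\mathrm T}$, give the minimum norm solution $\hat x_1$ of a consistent system $\tilde A_1\hat x_1=Db'$. Here $D$ is diagonal, with entries $1+O(N^{16}u)$. Absorbing $D$ into the rows of $b_1$ and $A_{12}$, we get

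$$\tilde A_1\hat x_1=\tilde b_1-\tilde A_{12}\hat x_2.$$

The perturbations concern disjoint blocks, and all have entrywise relative size $O(N^{16}u)$.

For the assembled problem, $\hat x_2$ is the unique minimizer of the second block of the residual, and $\hat x_1$ makes the first block zero. Every least squares solution must do both. Among these solutions, $(\hat x_1,\hat x_2)$ has the least norm. So it equals $\tilde A^\dagger\tilde b$. □

*Proof of Corollary 1.4.* The bounds for $\hat x$ follow from Theorem 1.2 and the definitions of the condition numbers. When $b$ is the $i$th column of $I_m$, the output is the $i$th column of some $(A+\Delta A_i)^\dagger$, with $|\Delta A_i|\le\varepsilon|A|$, multiplied by a number within $\varepsilon$ of one. Both error measures for $A^\dagger$ are maxima over entries, so they can be bounded one column at a time. □

## 6. An example and comparisons with previous work

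### 6.1. Previous work

For square systems, Skeel [18] proved that Gaussian elimination with one step of working precision refinement has a small componentwise backward error, under assumptions on conditioning and scaling.

The closest results for least squares are those of Arioli, Duff and de Rijk [1], Björck [3] and Higham [10]. They study the componentwise backward error of (2), and its reduction by refinement, while allowing different perturbations of $A$ and $A^{\mathrm T}$. Higham and Higham [9] showed how to impose symmetry when measuring this backward error. Rump [16] showed that symmetric and unstructured componentwise backward errors can be arbitrarily far apart.

Householder QR does give a single perturbation of $A$. That perturbation is small relative to each column [11] or, with suitable pivoting and up to a growth factor, relative to each row [6]. It need not be small relative to each entry.

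Higher precision offers other routes. Extra-precise refinement [8] gives accurate solutions of problems that are not too ill conditioned. Exact rational arithmetic solves any problem with floating-point data, at a cost that depends on the exponents of the data. We know of no earlier polynomial-cost algorithm that meets Definition 1.1 for all inputs, with $\varepsilon=\operatorname{poly}(N)u$, in the standard model.

Several of our ingredients have precedents.

- Hladík [12] describes solution sets of symmetric interval systems by inequalities that rest on the cancellation in (5).
- Part 2 of the iteration adapts Kruskal's spanning tree algorithm.
- The matrix $K_\alpha$ is due to Björck [2], and scaling by an optimal assignment to Olschowka and Neumaier [14].
- Regularization by random perturbation comes from smoothed analysis [17]. Cheung and Cucker [4] bound componentwise condition numbers by varying one entry at a time, as we do in Lemma 2.2.
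- Stage 3 resembles Chubanov's rescaling method [5]. Its analysis reflects Rump's theorem [15] that a matrix which is ill conditioned under every scaling is componentwise close to a singular one.

### 6.2. An example

**Example 6.1.** For $0<s\le1/2$ let

$$A=\begin{bmatrix}1&1+s\\1&1-s\\0&s\\0&s\end{bmatrix},\qquad b=\begin{bmatrix}1\\-1\\0\\0\end{bmatrix}.$$

Then $x=\frac1{2s}(-1,1)^{\mathrm T}$, $r=\frac12(1,-1,-1,-1)^{\mathrm T}$, and

$$A^\dagger=\frac1{4s}\begin{bmatrix}2s-1&2s+1&-1&-1\\1&-1&1&1\end{bmatrix},\qquad(A^{\mathrm T}A)^{-1}=\frac1{4s^2}\begin{bmatrix}1+2s^2&-1\\-1&1\end{bmatrix}.$$

Formula (1) gives $v=(2/s,1/s)^{\mathrm T}$. Hence $m^{\mathsf{ls}}=c^{\mathsf{ls}}=4$ for every $s$. Björck's bound, in contrast, is at least

$$\frac{\||A^\dagger||A||x|\|_\infty}{\|x\|_\infty}\ge\frac1s.$$

Classical refinement can make an error of the larger order. Start it at the exact pair $(r,x)$, and let the only rounding error be a relative error $u$ in the product $A_{12}x_2$. The correction changes $x_2$ by the relative amount $u(1+s)/(4s)$. As $u\to0$, the result therefore has componentwise backward error at least $(1-o(1))u/(16s)$.

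So classical working precision refinement has no componentwise backward error bound of the form $O(u)$, even for $4\times2$ matrices. Theorem 1.2 gives such a bound, with a constant independent of $s$.
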